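# Sharp Besov Bounds for the Adaptive Dyadic Tree Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—The image regularizer of Xiang and Ramadge integrates the complexity of the dyadic trees that represent the sublevel sets of a signal. They linked it to Besov space by a one-sided inequality in one dimension. We prove this inequality in every dimension and for every dyadic structure. We find its best constant, which does not depend on the dimension, and strengthen it to dominating mixed smoothness. We then determine all anisotropic Besov spaces $B^{\mathbf t}_{p,q}$, with $1\le p\le\infty$ and $0<q\le\infty$, that are controlled by the regularizer under its optimal structure, and all that control it. At critical smoothness the converse requires $q\le1-rs$, where $s$ is the edge preservation parameter and $r$ counts the directions of smoothness at least one. For $r\ge1$ this endpoint is reached only by adapting the tree to the signal: the best fixed tree of depth $N$ loses a factor of order exactly $N^{rs}$.**

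***Index Terms*—Besov spaces, dyadic trees, morphological wavelets, anisotropic smoothness, image regularization.**

## I. Introduction and Prior Work

Tree based denoising estimates an image from an observation $\tilde f$ by choosing a signal $f$ and a dyadic decomposition structure $\mathfrak T$ together:

$$\text{minimize }\ \|f-\tilde f\|_2^2+\lambda E_{\mathfrak T}(f).\tag{1}$$

The regularizer $E_{\mathfrak T}$ is due to Xiang and Ramadge [1], who identified it with a weighted $\ell^1$ norm of morphological Haar coefficients. It has one parameter $s\in(0,1)$. In dimension one there is only one dyadic structure, and [1, Theorem 3 and Appendix E] gives

$$\tfrac18(2^s-1)(2-2^s)\,|f|_{B^s_{1,1}}\le E_{\mathfrak T}(f).\tag{2}$$

No converse is given there, and the extension to higher dimensions is explicitly left out. Two questions about (1) therefore remain: which smoothness does the regularizer enforce when the tree is chosen freely, and which smoothness keeps it bounded?

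Much is known for a fixed grid of cubes. Sums of oscillations are compared with Besov norms by Deliu and Jawerth [2], Jaffard [3] and Carvalho [4], and in the theory of averaged moduli [5]. Bounds for indicator functions in terms of their boundaries appear in [6]–[8]. On such grids, embeddings away from the endpoints should be regarded as classical. Petrushev [9] and Smania [10] attach Besov spaces to general nested partitions, using local $L^p$ errors or atoms. Adaptive dyadic partitions are known to approximate anisotropic classes well [11]–[13]; see [14] for recent statistical results on optimal trees. These approximation results bound the error of one partition, whereas $E_{\mathfrak T}$ sums supremum oscillations over all levels of one tree.

We answer both questions by necessary and sufficient conditions, including all endpoints. To our knowledge, the sharp constants, the two classifications, and the exact gap between fixed and adaptive trees are new.

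Section II fixes notation. Section III sharpens and extends (2), and Section IV gives the converse. Section V relates the results to pixel images, and Section VI concludes. The proofs are in the appendices.

## II. Background

Signals are bounded measurable functions on $Q=[0,1)^d$, and $0<s<1$. A box $J$ has volume $|J|$ and side lengths $\ell_i(J)$. We write $\operatorname{osc}(f,J)=\sup_Jf-\inf_Jf$. For a multi-index, $|\mathbf k|=\sum_i k_i$. Constants in $\lesssim$ and $\asymp$ depend only on $d,s,\mathbf t,p,q$.

### A. Anisotropic and Mixed Smoothness

Let $\Delta_{i,h}f(x)=f(x+he_i)-f(x)$. The norm of a difference is taken over those $x$ for which all evaluation points lie in $Q$. Put

$$\omega_i^n(f,\delta)_p=\sup_{0<h\le\delta}\|\Delta_{i,h}^nf\|_p.$$

For $\mathbf t\in(0,\infty)^d$, $1\le p\le\infty$ and $0<q\le\infty$, set $n_i=\lfloor t_i\rfloor+1$ and

$$|f|_{B^{\mathbf t}_{p,q}}=\sum_{i=1}^d\Big\|\big(2^{t_ij}\omega_i^{n_i}(f,2^{-j})_p\big)_{j\ge0}\Big\|_{\ell^q},\qquad \|f\|_{B^{\mathbf t}_{p,q}}=\|f\|_p+|f|_{B^{\mathbf t}_{p,q}}.$$

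The choice $\mathbf t=(s,\dots,s)$ gives the isotropic space $B^s_{p,q}$, and for $d=p=q=1$ the seminorm in (2).

For nonempty $\sigma\subset\{1,\dots,d\}$ and $p<\infty$, define

$$[f]_{\sigma,p}^p=\sum_{\mathbf j\in\mathbb N_0^\sigma}2^{s|\mathbf j|}\sup_{0<h_i\le2^{-j_i}}\Big\|\Big(\prod_{i\in\sigma}\Delta_{i,h_i}\Big)f\Big\|_p^p.$$

Together with $\|f\|_p$, these seminorms define the space $S^{s/p}_{p,p}B$ of dominating mixed smoothness.

### B. The Dyadic Tree Regularizer

A **dyadic structure** $\mathfrak T$ is an infinite binary tree of half-open boxes with root $Q$. Each node is halved perpendicular to one axis, which may be chosen freely at that node. Let $J_k(x)$ be the node of depth $k$ containing $x$.

A **subtree** $T$ is obtained from the root by finitely many of these splits, and $\pi(T)$ is its set of leaves. Its complexity is $\Phi(T)=\sum_{L\in\pi(T)}|L|^{1-s}$, except that the root alone has complexity $0$.

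Let $T_\gamma^N$ be the subtree obtained by splitting each node of depth less than $N$ that meets both $\{f\le\gamma\}$ and its complement. The regularizer of depth $N$ is

$$E^N_{\mathfrak T}(f)=\int\Phi(T^N_\gamma)\,d\gamma=\sum_{k<N}w_k\int_Q\operatorname{osc}(f,J_k(x))\,dx,\tag{3}$$

where $w_0=2^s$ and $w_k=(2^s-1)2^{sk}$ for $k\ge1$. The second equality is from [1, Theorems 1 and 6]. It holds because splitting a node $J$ of depth $k$ adds $w_k|J|$ to $\Phi$, and $J$ is split for an interval of thresholds of length $\operatorname{osc}(f,J)$.

We set

$$E_{\mathfrak T}(f)=\lim_{N\to\infty}E^N_{\mathfrak T}(f),\qquad E^*(f)=\inf_{\mathfrak T}E_{\mathfrak T}(f).$$

The adaptive regularizer $E^*$ is the penalty in effect in (1). Note that $\operatorname{osc}(f,Q)\le E^*(f)$.

## III. Smoothness Enforced by the Regularizer

### A. The Sharp Inequality

Define

$$K_s=\frac{2^s}{(2^s-1)(2-2^s)}.$$

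**Theorem 1.** *In every dimension $d$, every signal satisfies*

$$|f|_{B^s_{1,1}}\le K_sE^*(f).\tag{4}$$

*For every nonempty $\sigma$ and $1\le p<\infty$, it also satisfies*

$$[f]_{\sigma,p}^p\le2^{(|\sigma|-1)p}K_s^{|\sigma|}\operatorname{osc}(f,Q)^{p-1}E^*(f).\tag{5}$$

*The constants are best possible for every $d,s,\sigma,p$.*

Appendix A contains the proof. For $d=1$, (4) improves (2) by the factor $2^{3-s}$. For $d>1$, (5) shows that a single tree, however it is chosen, controls all mixed differences.

### B. The Full Range of Besov Spaces

**Theorem 2.** *The inequality $|f|_{B^{\mathbf t}_{p,q}}\lesssim E^*(f)$ holds for all signals if and only if*

$$\max_it_i<s/p,\qquad\text{or}\qquad\max_it_i=s/p\ \text{ and }\ q\ge p.$$

The proof is in Appendix B.

### C. Dependence on the Dyadic Structure

A particular structure can enforce more smoothness than Theorem 2 guarantees. The shapes of its boxes determine how much. For $\mathbf t\in(0,1)^d$, let

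$$\Lambda_{\mathbf t}(\mathfrak T)=\sup_T\frac1{\Phi(T)}\sum_{L\in\pi(T)}|L|\sum_{i:\,\ell_i(L)<1}\ell_i(L)^{-t_i},$$

where $T$ ranges over subtrees with at least one split.

**Theorem 3.** *For every $\mathfrak T$ and $\mathbf t\in(0,1)^d$, the best constant $C\in(0,\infty]$ in $|f|_{B^{\mathbf t}_{1,1}}\le CE_{\mathfrak T}(f)$ satisfies*

$$\tfrac14\Lambda_{\mathbf t}(\mathfrak T)\le C\le\big(\max_iK_{t_i}\big)\Lambda_{\mathbf t}(\mathfrak T).$$

See Appendix C. For example, cycling through the axes gives $\ell_i(L)\asymp|L|^{1/d}$. This recovers the classical control of $B^{ds}_{1,1}$ when $ds<1$.

## IV. Smoothness That Bounds the Regularizer

### A. The Converse Inequality

Three numbers attached to $\mathbf t$ govern the converse:

$$\kappa=\sum_i\frac1{t_i},\qquad\mu=\sum_i\max\Big(1,\frac1{t_i}\Big),\qquad r=\#\{i:t_i\ge1\}.$$

**Theorem 4.** *The inequality $E^*(f)\lesssim\|f\|_{B^{\mathbf t}_{p,q}}$ holds for all $f\in C(\bar Q)$ if and only if all three of the following conditions hold:*

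- **(a)** *$\kappa<p$, or $\kappa=p$ and $q\le1$;*
- **(b)** *$s\mu<1$, or $s\mu=1$ and $q\le1-rs$;*
- **(c)** *the numbers $\kappa$, $p$ and $1/s$ are not all equal.*

Appendix D contains the proof. Condition (a) is the classical condition for embedding into the continuous functions. Condition (c) removes one corner of the parameter range, where no value of $q$ is small enough.

For $d=1$ the conditions read $t\ge\max(s,1/p)$, with $q\le1$ in case of equality, and with $t=s=1/p$ excluded. For $d=2$, $s=1/3$ and $\mathbf t=(1/2,1)$, they read $p>3$ and $q\le2/3$.

The conditions of Theorem 2 force $\kappa>p$, which violates (a). Hence no space in this scale satisfies both inequalities, and (2) cannot be turned into a Besov norm equivalence.

### B. Fixed Versus Adaptive Structures

Let $\mathcal B=\{f\in C(\bar Q):\|f\|_{B^{\mathbf t}_{p,q}}\le1\}$.

**Theorem 5.** *Assume (a)–(c). If $s\mu<1$ or $r=0$, there is one structure $\mathfrak T$ with $\sup_{f\in\mathcal B}E_{\mathfrak T}(f)<\infty$. If $s\mu=1$ and $r\ge1$, then for $N\ge1$,*

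$$\sup_{f\in\mathcal B}\inf_{\mathfrak T}E^N_{\mathfrak T}(f)\asymp1,\qquad\inf_{\mathfrak T}\sup_{f\in\mathcal B}E^N_{\mathfrak T}(f)\asymp N^{rs}.\tag{6}$$

The proof is in Appendix E. In the second case, knowing the smoothness class is not enough to choose a good tree. The adaptive tree that we construct makes extra cuts in the $r$ smooth directions at those scales where the signal has little detail.

## V. Connection to Pixel Images

Let $m\ge1$, and let $g$ be constant on each dyadic cube (pixel) of side $2^{-m}$. Write $E_m^*(g)$ for the minimum of $E_{\mathfrak T}^{dm}(g)$ over structures whose nodes of depth $dm$ are the pixels. This is the value computed by the dynamic program of [1, Section VI-B].

For $z\in Q$, let $f_{m,z}$ be the image equal to $f(2^{-m}(\mathbf l+z))$ on the pixel $2^{-m}(\mathbf l+Q)$.

**Theorem 6.** *Every signal satisfies*

$$\int_QE_m^*(f_{m,z})\,dz\le E^*(f).\tag{7}$$

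*If $f\in C(\bar Q)$, the left side tends to $E^*(f)$ as $m\to\infty$. For a pixel image $g$, we have $E_m^*(g)=E^*(g)$.*

Appendix F contains the proof. This is an adaptive, multidimensional counterpart of the sampling result [1, Theorem 4]. It shows that Theorems 1 and 2 apply directly to the computed regularizer. It also shows that Theorem 4 bounds the average of that regularizer over sampling offsets, uniformly in the resolution.

## VI. Conclusion

We have located the adaptive dyadic tree regularizer exactly within the anisotropic Besov scale, for $p\ge1$ and in every dimension. It controls $B^s_{1,1}$ with the sharp constant $K_s$, and it also controls mixed smoothness. It is bounded on $B^{\mathbf t}_{p,q}$ precisely under (a)–(c). Within that range, the tree must depend on the signal precisely when $s\mu=1$ and $r\ge1$.

## Appendix A: Proof of Theorem 1

We first reduce the problem to single boxes. The reduction combines the coarea idea of [6] with the use of indicators as atoms, which goes back to de Souza (see [10]).

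**Lemma 1.** *Let $\rho$ be $|\cdot|_{B^{\mathbf t}_{1,1}}$ or $[\cdot]_{\sigma,1}$. Suppose that $\frac12\sum_{L\in\pi(T)}\rho(1_L)\le C\Phi(T)$ for every subtree $T$ of $\mathfrak T$. Then $\rho(f)\le CE_{\mathfrak T}(f)$ for all $f$.*

*Proof:* Assume $E_{\mathfrak T}(f)<\infty$ and put $g_N(x)=\sup_{J_N(x)}f$. By (3),

$$\|g_N-f\|_1\le E_{\mathfrak T}(f)/w_N\to0,\qquad E^N_{\mathfrak T}(g_N)\le E_{\mathfrak T}(f).$$

Form the trees $T_\gamma^N$ for $g_N$. For suitable signs,

$$1_{\{g_N\le\gamma\}}=\tfrac12+\tfrac12\sum_{L\in\pi(T_\gamma^N)}\pm1_L.$$

Since $\rho$ is a seminorm vanishing on constants, $\rho(1_{\{g_N\le\gamma\}})\le C\Phi(T_\gamma^N)$. Also

$$g_N=\max g_N-\int_{\min g_N}^{\max g_N}1_{\{g_N\le\gamma\}}\,d\gamma,$$

and this integral is a finite sum. Thus $\rho(g_N)\le CE_{\mathfrak T}(f)$. Finally, $\rho$ is a sum of suprema of $L^1$-continuous seminorms, so $\rho(f)\le\liminf\rho(g_N)$. ∎

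*One interval.* Put $y=2^s$. Let $I$ be a dyadic interval of length $2^{-k}$ with $b$ endpoints in $(0,1)$. Then $b\le\min(k,2)$ and $\|\Delta_h1_I\|_1\le b\min(h,|I|)$. Summing two geometric series gives

$$\sum_{j\in\mathbb Z}y^j\min(1,2^{k-j})=K_sy^k.$$

The terms with $j<0$ contribute $1/(y-1)=K_s(2/y-1)$. Therefore

$$\frac12\sum_{j\ge0}y^j\omega^1(1_I,2^{-j})_1\le K_s|I|\,\frac b2\Big(y^k+1-\frac2y\Big)\le K_s|I|y^k.\tag{8}$$

*Proof of (4).* Let $H(v)=\mathrm ev$ for $0\le v\le1$, and $H(v)=\mathrm e^v$ for $v\ge1$. This function is convex and vanishes at $0$, so it is superadditive. It also satisfies $H(v)\le\mathrm e^v$. With $v=k\ln y$, we claim that

$$\frac b2\Big(y^k+1-\frac2y\Big)\le H(v).$$

This is clear if $k=0$ or $v\ge1$. Otherwise the bracket equals

$$(\mathrm e^v-1)+2(1-\mathrm e^{-v/k})\le(\mathrm e-1)v+2v/k,$$

and $b\le\min(k,2)$ proves the claim.

For a dyadic box $L$ with sides $2^{-k_i}$, it follows that

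$$\tfrac12|1_L|_{B^s_{1,1}}\le K_s|L|\sum_iH(k_i\ln y)\le K_s|L|y^{|\mathbf k|}=K_s|L|^{1-s}.$$

Lemma 1 now gives (4).

*Proof of (5).* Mixed differences of $1_L$ factor over the coordinates. So (8) gives

$$\tfrac12[1_L]_{\sigma,1}\le2^{|\sigma|-1}K_s^{|\sigma|}|L|^{1-s},$$

and Lemma 1 proves the case $p=1$. A mixed difference of $f$ is bounded pointwise by $2^{|\sigma|-1}\operatorname{osc}(f,Q)$. Hence

$$[f]_{\sigma,p}^p\le\big(2^{|\sigma|-1}\operatorname{osc}(f,Q)\big)^{p-1}[f]_{\sigma,1},$$

which proves the general case.

*Sharpness.* Let $\chi_k(x)=(-1)^{\lfloor2^kx\rfloor}$ and $f(x)=\frac12\prod_{i\in\sigma}\chi_k(x_i)$, with $k\ge1$. Then $\operatorname{osc}(f,Q)=1$. Splitting each axis in $\sigma$ exactly $k$ times shows that $E^*(f)\le y^{k|\sigma|}$.

For $h=2^{-\max(j,k)}$,

$$\|\Delta_h\chi_k\|_p^p=2^p(1-2^{-k})\min(1,2^{k-j}).$$

Consequently

$$[f]_{\sigma,p}^p\ge2^{-p}\Big(2^p(1-2^{-k})K_s(y^k+1-2/y)\Big)^{|\sigma|}.$$

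Letting $k\to\infty$ shows that (5) is sharp. The case $\sigma=\{1\}$, $p=1$ shows that (4) is sharp. □

## Appendix B: Proof of Theorem 2

For $p<\infty$, (5) with $\sigma=\{i\}$ bounds the $\ell^p$ norm of $(2^{sj/p}\omega_i^1(f,2^{-j})_p)_j$ by $K_s^{1/p}E^*(f)$. Sufficiency follows. For $p=\infty$ the stated conditions are never met.

For necessity, fix $i$ and an integer $M\ge1$. For $b=b_0+1,\dots,b_0+M$, put

$$I_b=[2^{-b},2^{1-b}),\qquad j_b=\lfloor(b-\log_2M)/s\rfloor.$$

The $j_b$ are distinct, and $2^{-b}\asymp2^{-sj_b}/M$. Take $b_0$ so large that $2^{j_b-b}\ge2n_i$ for all these $b$. Let $f(x)=\chi_{j_b}(x_i)$ when $x_i\in I_b$, and $f=0$ elsewhere.

Use the structure that always splits axis $i$. At depth $k$, the nodes on which $f$ is not constant have total volume at most $2^{-k}+\sum_{b:\,j_b>k}2^{-b}$. Therefore

$$E^*(f)\lesssim1+\sum_b2^{sj_b-b}\lesssim1.$$

For $h=2^{-j_b}$, we have $|\Delta_{i,h}^{n_i}f|=2^{n_i}$ on at least half of the slab $\{x_i\in I_b\}$. Hence

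$$2^{t_ij_b}\omega_i^{n_i}(f,2^{-j_b})_p\gtrsim2^{(t_i-s/p)j_b}M^{-1/p}.$$

Letting $b_0\to\infty$ forces $t_i\le s/p$. If $t_i=s/p$, then $|f|_{B^{\mathbf t}_{p,q}}\gtrsim M^{1/q-1/p}$, which forces $q\ge p$. □

## Appendix C: Proof of Theorem 3

Apply (8) with $t_i$ in place of $s$, noting that its left side vanishes when $k=0$. This gives

$$\tfrac12|1_L|_{B^{\mathbf t}_{1,1}}\le|L|\sum_{i:\,\ell_i(L)<1}K_{t_i}\ell_i(L)^{-t_i}.$$

Lemma 1 yields the upper bound.

For the lower bound, fix a subtree $T$ and let $f$ take independent, equally likely values $0$ and $1$ on its leaves. Then $E_{\mathfrak T}(f)\le\Phi(T)$.

Let $h=2^{-j}$ with $j\ge1$. Let $Z$ be the set of $x$ for which $x$ and $x+he_i$ lie in different leaves. If $\ell_i(L)=h$, at least one of $L$ and $L-he_i$ is contained in $Z$. The leaves are disjoint, and so are their translates by $-he_i$. Thus

$$\mathbb E\|\Delta_{i,h}f\|_1=\tfrac12|Z|\ge\tfrac14\sum_{L:\,\ell_i(L)=h}|L|.$$

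Multiply by $2^{t_ij}$ and sum over $i$ and $j$. The resulting left side is at most $\mathbb E|f|_{B^{\mathbf t}_{1,1}}\le C\Phi(T)$. Taking the supremum over $T$ finishes the proof. □

## Appendix D: Proof of Theorem 4

Write $U=\{i:t_i<1\}$, $V=\{i:t_i\ge1\}$ and $a_i=\max(1,1/t_i)$. Thus $|V|=r$ and $\sum_ia_i=\mu$.

### A. Sufficiency

Assume (a)–(c) and let $f\in\mathcal B$. Let $\mathcal D_{\mathbf k}$ be the grid of dyadic boxes with sides $2^{-k_i}$, and put

$$O_{\mathbf k}(g)=\sum_{R\in\mathcal D_{\mathbf k}}|R|\operatorname{osc}(g,R).$$

Let $\Pi_{\mathbf u}$ consist of the functions that, on each box of $\mathcal D_{\mathbf u}$, are polynomials of degree less than $n_i$ in each $x_i$.

*Step 1: decomposition.* This step is standard; compare [12, Proposition 2]. We use Whitney's inequality in averaged form [15, Ch. 6, §§4–5]. For an interval $I$,

$$\inf_{\deg P<n}\|g-P\|_{L^p(I)}^p\le\frac{C_{n,p}}{|I|}\int_0^{|I|}\int_{\{x:\,x,\,x+nh\in I\}}|\Delta_h^ng(x)|^p\,dx\,dh,$$

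with suprema in place of integrals when $p=\infty$.

Put $u_i(j)=\lceil j/t_i\rceil$, and let $P_j$ be the orthogonal projection onto $\Pi_{\mathbf u(j)}$. It is a product of $d$ univariate projections, which are uniformly bounded on $L^p$ by scaling. Apply Whitney's inequality on each grid interval, integrate over the other variables, and telescope the product. The result is

$$\|f-P_jf\|_p\lesssim\sum_i\omega_i^{n_i}(f,2^{-u_i(j)})_p.$$

Set $f_0=P_0f$, $f_j=P_jf-P_{j-1}f$ and $\eta_j=2^j\|f_j\|_p$. Then $f_j\in\Pi_{\mathbf u(j)}$, and $f=\sum_jf_j$ uniformly because $f$ is uniformly continuous. We have $2^j\le2^{t_iu_i(j)}$, and each value of $u_i$ is taken a bounded number of times. Hence

$$\|\eta\|_{\ell^q}\lesssim1.\tag{9}$$

*Step 2: oscillation of one term.* For $g\in\Pi_{\mathbf u}$,

$$O_{\mathbf k}(g)\lesssim2^{\frac1p\sum_i(u_i-k_i)_+}\|g\|_p\qquad\text{for all }\mathbf k,\tag{10}$$

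$$O_{\mathbf k}(g)\lesssim\sum_i2^{u_i-k_i}\|g\|_p\qquad\text{if }\mathbf k\ge\mathbf u.\tag{11}$$

For (10), note that $g$ is a polynomial on each box $R'$ of $\mathcal D_{\max(\mathbf u,\mathbf k)}$. Equivalence of norms on polynomials gives $\sup_R|g|\lesssim|R'|^{-1/p}\|g\|_{L^p(R)}$ for $R\in\mathcal D_{\mathbf k}$. Now use Hölder's inequality in the form $\sum_R|R|^{1-1/p}\|g\|_{L^p(R)}\le\|g\|_p$.

For (11), use $\sup_{R'}|\partial_ig|\lesssim2^{u_i}|R'|^{-1/p}\|g\|_{L^p(R')}$ on each $R'\in\mathcal D_{\mathbf u}$. Then apply the mean value theorem and the same Hölder inequality.

Taking $\mathbf k=\mathbf 0$ in (10), and using (9) and (a), we get

$$\operatorname{osc}(f,Q)\lesssim\sum_j2^{-(1-\kappa/p)j}\eta_j\lesssim1.\tag{12}$$

*Step 3: a two-parameter family of grids.* For integers $\nu,b\ge0$, define

$$k_i(\nu,b)=\begin{cases}\lceil\nu/t_i\rceil,&i\in U,\\ \nu+b,&i\in V,\end{cases}\qquad G(\nu,b)=2^\nu O_{\mathbf k(\nu,b)}(f).$$

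Then $\mathbf k(\nu,b)\ge\mathbf u(\nu)$ and $k_i(\nu,b)\ge a_i\nu$. Also $|\mathbf k(\nu,b)|$ lies between $\mu\nu+rb$ and $\mu\nu+rb+d$.

Apply (11) to $f_j$ for $j\le\nu$, and (10) for $j>\nu$. Fix $c\in(0,1]$ with $c\le1/t_i-1$ for all $i\in U$. We obtain

$$G(\nu,b)\lesssim\sum_{j\le\nu}\eta_j\big(2^{-c(\nu-j)}+r2^{-b}\big)+\sum_{j>\nu}\eta_j2^{-\delta(j,\nu)},\tag{13}$$

where

$$\begin{aligned}\delta(j,\nu)&=j-\nu-\frac1p\sum_i\Big(\frac j{t_i}-a_i\nu\Big)_+\\&=\Big(1-\frac\kappa p\Big)(j-\nu)+\frac1p\sum_i\min\Big\{\frac{j-\nu}{t_i},\Big(a_i-\frac1{t_i}\Big)\nu\Big\}.\end{aligned}\tag{14}$$

Now let $b_\nu\ge0$ be integers with $|b_{\nu+1}-b_\nu|\le1$. The vectors $\mathbf k^\nu=\mathbf k(\nu,b_\nu)$ are nondecreasing in each coordinate. So there is a structure $\mathfrak T$ that has every grid $\mathcal D_{\mathbf k^\nu}$ as one of its levels.

At depths from $|\mathbf k^\nu|$ to $|\mathbf k^{\nu+1}|$, the integral in (3) is at most $O_{\mathbf k^\nu}(f)$. At depths below $|\mathbf k^0|$ we use (12). Since $|\mathbf k^N|\ge N$, this gives

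$$E^N_{\mathfrak T}(f)\lesssim2^{rsb_0}+\sum_{\nu<N}2^{(s\mu-1)\nu+rsb_\nu}G(\nu,b_\nu).\tag{15}$$

*Step 4: the case $s\mu<1$.* Take $b_\nu=0$. By (9), (a) and (14), the last sum in (13) is bounded. Hence $G(\nu,0)\lesssim\nu+1$, and (15) gives $E_{\mathfrak T}(f)\lesssim1$.

*Step 5: the case $s\mu=1$.* Put $\theta=1-rs$. By (b), $0<q\le\theta\le1$. Hence $\sum_j\eta_j^\theta\lesssim1$ and $\sum_j\eta_j\lesssim1$.

After decreasing $c$, we have

$$\delta(j,\nu)\ge c\min(j-\nu,\nu).$$

If $\kappa<p$, this follows from the first term of the second line of (14). If $\kappa=p$, then (c) gives $\kappa\ne1/s=\mu$. So $a_i>1/t_i$ for some $i$, and the bound follows from the second term.

We replace $\eta$ by a slowly varying sequence, as in Tao's frequency envelopes [16]:

$$\Gamma_\nu=c_0\Big(2^{-c\nu}+\sum_j2^{-c|j-\nu|}\eta_j\Big).$$

Here $c_0>0$ is independent of $f$ and small enough that $\Gamma_\nu\le1$. Since $c\le1$ and $\theta\le1$,

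$$\Gamma_0\gtrsim1,\qquad\tfrac12\le\Gamma_{\nu+1}/\Gamma_\nu\le2,\qquad\sum_\nu\Gamma_\nu^\theta\lesssim1.$$

The estimate (13) becomes

$$G(\nu,b)\lesssim\Gamma_\nu+r2^{-b}.\tag{16}$$

Choose $b_\nu=\lceil\log_2(1/\Gamma_\nu)\rceil$. These integers are nonnegative and satisfy $|b_{\nu+1}-b_\nu|\le1$. By (15) and (16),

$$E_{\mathfrak T}(f)\lesssim1+\sum_\nu\Gamma_\nu^{1-rs}\lesssim1.$$

This proves sufficiency.

### B. Necessity

We estimate the norms of our examples by the following standard bound.

**Lemma 2.** *Suppose that finitely many smooth functions $g_j$, $j\ge0$, satisfy $\|g_j\|_p\le2^{-j}\eta_j$ and $\|\partial_i^{n_i}g_j\|_p\le2^{-j+n_ij/t_i}\eta_j$ for all $i$. Then $\|\sum_jg_j\|_{B^{\mathbf t}_{p,q}}\lesssim\|\eta\|_{\ell^q}$.*

*Proof:* The $L^p$ bound is immediate. Since $n_i>t_i$, there is $c>0$ such that

$$2^{t_ik}\omega_i^{n_i}(g_j,2^{-k})_p\lesssim\eta_j2^{t_ik-j}\min\big(1,2^{n_i(j/t_i-k)}\big)\le\eta_j2^{-c|t_ik-j|}.$$

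Every positive power of the kernel $2^{-c|t_ik-j|}$ has bounded row and column sums. The kernel is therefore bounded on $\ell^q$, by Schur's test for $q\ge1$ and by the $q$-triangle inequality for $q<1$. ∎

Assume now that the inequality of Theorem 4 holds. Fix a smooth $\phi\ge0$ with compact support in $(-1,1)^d$ and $\phi(0)=1$. Put $\phi_j(x)=\phi(2^{j/t_1}x_1,\dots,2^{j/t_d}x_d)$.

*Condition (a).* We have $E^*(\phi_j)\ge\operatorname{osc}(\phi_j,Q)\ge1$. Lemma 2 gives $\|\phi_j\|_{B^{\mathbf t}_{p,q}}\lesssim2^{j(1-\kappa/p)}$. Thus $\kappa\le p$. If $\kappa=p$, the sum $\sum_{j=1}^M\phi_j$ has oscillation at least $M$ and norm $\lesssim M^{1/q}$. Thus $q\le1$.

*Condition (b).* Let $\mathcal J=\{m_0,2m_0,\dots,Mm_0\}$. For $i\in U$, define the Weierstrass-type sum

$$W_i(x)=\sum_{j\in\mathcal J}2^{-j}\cos(2\pi2^{j/t_i}x).$$

Consider an interval of length $2^{-j/t_i}$ with $j\in\mathcal J$. On it, the $j$th term has oscillation $2^{1-j}$. The other terms have total oscillation at most

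$$2^{-j}\sum_{l\ge1}\Big(2\cdot2^{-lm_0}+2\pi\,2^{-lm_0(1/t_i-1)}\Big).$$

Fix the integer $m_0$, independently of $M$, so that this is at most $2^{-j}$ for every $i\in U$. Then $W_i$ oscillates by at least $2^{-j}$ on every interval of length at least $2^{-j/t_i}$.

Put $\varepsilon=M^{-1/q}$ and

$$f(x)=\varepsilon\sum_{i\in U}W_i(x_i)+\sum_{i\in V}x_i.$$

By Lemma 2, $\|f\|_{B^{\mathbf t}_{p,q}}\lesssim1$.

Let $j\in\mathcal J$. A box of volume at least $\varepsilon^r2^{-\mu j}$ has $\ell_i\ge2^{-j/t_i}$ for some $i\in U$, or $\ell_i\ge\varepsilon2^{-j}$ for some $i\in V$. In either case $f$ oscillates on it by at least $\varepsilon2^{-j}$.

In any structure, this applies to all nodes of depth $\lfloor\mu j+r\log_2(1/\varepsilon)\rfloor$. These depths are distinct for distinct $j$, because $\mu\ge1$. Hence

$$E^*(f)\gtrsim M^{-(1-rs)/q}\sum_{j\in\mathcal J}2^{(s\mu-1)j}.$$

Letting $M\to\infty$ forces $s\mu\le1$. If $s\mu=1$, the right side is $M^{1-(1-rs)/q}$, which forces $q\le1-rs$.

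*Condition (c).* Suppose $\kappa=p=1/s$. Let $z_1,z_2,\dots$ be the Halton sequence in the first $d$ primes $\beta_i$. The $i$th coordinate of $z_n$ is obtained by reflecting the base $\beta_i$ digits of $n$ about the radix point.

We use its known dispersion bound [17]: every box $R\subset Q$ contains some $z_n$ with $n\le D/|R|$, where $D=\prod_i2\beta_i$. Indeed, $R$ contains a product of $\beta_i$-adic intervals of lengths $\beta_i^{-m_i}\ge\ell_i(R)/(2\beta_i)$. Membership of $z_n$ in that product prescribes $n$ modulo each $\beta_i^{m_i}$, and the Chinese remainder theorem gives the bound.

For $M>D$, set

$$f(x)=\sum_{n=1}^Mn^{-s}\phi_j(x-z_n).$$

Choose $j$ so large that the supports are disjoint and have total volume less than $1/M$. Since $sp=1$ and $\kappa=p$, Lemma 2 gives $\|f\|_{B^{\mathbf t}_{p,q}}\lesssim(\log M)^s$.

In any structure, a node of depth $k\le\log_2(M/D)$ contains a zero of $f$. It also contains a point $z_n$ with $n\le D2^k\le M$. The oscillation of $f$ on the node is therefore at least $(D2^k)^{-s}$. Summing in (3) gives $E^*(f)\gtrsim\log(M/D)$. As $s<1$, this contradicts the assumed inequality. □

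## Appendix E: Proof of Theorem 5

The structure in Step 4 of Appendix D does not depend on $f$. Neither does the one in Step 5 when $r=0$, since $b$ then has no effect on the grids. This proves the first statement.

Let $s\mu=1$ and $r\ge1$. The first relation in (6) follows from Theorem 4 and from $E^N_{\mathfrak T}(f)\ge\operatorname{osc}(f,Q)$.

For the upper bound in the second relation, take the constant sequence $b_\nu=\lceil\log_2N\rceil$, which does not depend on $f$. By (15) and (16),

$$E^N_{\mathfrak T}(f)\lesssim N^{rs}\Big(1+\sum_{\nu<N}(\Gamma_\nu+1/N)\Big)\lesssim N^{rs}.$$

For the lower bound, fix any $\mathfrak T$ and put $A=\sup_{f\in\mathcal B}E^N_{\mathfrak T}(f)$. Testing with $\sum_{i\in V}x_i$ gives

$$\sum_{k<N}2^{sk}\int_Q\sum_{i\in V}\ell_i(J_k(x))\,dx\lesssim A.$$

Fix $k<N$ whose term is $\lesssim A/N$. By Markov's inequality, outside a set of measure at most $1/3$,

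$$\ell_i(J_k(x))\lesssim A2^{-sk}/N\qquad(i\in V).\tag{17}$$

For $i\in U$ and $0<h\le1$, the function $h^{t_i}\cos(2\pi x_i/h)$ has bounded Besov norm, by Lemma 2 with $2^{-j}\asymp h^{t_i}$. Its oscillation is $2h^{t_i}$ on each box with $\ell_i\ge h$. Therefore

$$|\{x:\ell_i(J_k(x))\ge h\}|\le CA2^{-sk}h^{-t_i}.$$

This also holds for $h>1$, when the set is empty. Choose $h^{t_i}=3dCA2^{-sk}$. Outside a further set of measure at most $1/3$,

$$\ell_i(J_k(x))\lesssim(A2^{-sk})^{1/t_i}\qquad(i\in U).\tag{18}$$

Some point $x$ satisfies both (17) and (18). Multiplying the side lengths there gives

$$2^{-k}\lesssim(A2^{-sk})^\mu N^{-r}=A^{1/s}2^{-k}N^{-r}.$$

Hence $A\gtrsim N^{rs}$. □

## Appendix F: Proof of Theorem 6

Fix $\mathfrak T$ and put $F(x)=\sum_kw_k\operatorname{osc}(f,J_k(x))$, so that $\int_QF=E_{\mathfrak T}(f)$. Let $X$ be the set of sample points for the offset $z$. We claim that

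$$E_m^*(f_{m,z})\le2^{-dm}\sum_{x\in X}F(x).\tag{19}$$

We may assume that $F$ is finite on $X$. We build a tree whose leaves are the pixels. Each node $J'$ is paired with a node $J$ of $\mathfrak T$ such that $J'$ is the smallest union of pixels containing $J$, and $J'\cap X=J\cap X$. Start by pairing the roots. While $J'$ is not a pixel, proceed as follows.

1. If $\mathfrak T$ halves a side of $J$ longer than $2^{-m}$, halve the same side of $J'$ and pair the children.
2. Otherwise, all points of $J\cap X$ share the coordinate being split, so they lie in one child of $J$. Replace $J$ by that child.

If the second rule repeats forever, finiteness of $F$ forces $f$ to be constant on $J'\cap X$. We then complete the tree below $J'$ arbitrarily, at no cost.

For paired nodes, $\operatorname{osc}(f_{m,z},J')\le\operatorname{osc}(f,J)$. Along the path to the pixel of $x\in X$, the partners are distinct nodes containing $x$. The root is paired with the root, and every other partner is at least as deep as its node. Since $w_k$ increases for $k\ge1$, (19) follows. Integrating over $z$ and taking the infimum over $\mathfrak T$ gives (7).

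For a pixel image, $g_{m,z}=g$, so (7) gives $E_m^*(g)\le E^*(g)$. The reverse inequality holds because splits inside pixels cost nothing.

Finally, let $f\in C(\bar Q)$ and fix $z$. Choose a minimizing structure for each $f_{m,z}$, and pass to a subsequence realizing $\liminf_mE_m^*(f_{m,z})$. There are finitely many choices for the first $N$ levels of a structure. By a diagonal argument, we may assume that for each $N$ these levels eventually agree with those of one structure $\mathfrak T$.

Since $f_{m,z}\to f$ uniformly, the lower limit is at least $E^N_{\mathfrak T}(f)$ for every $N$. It is therefore at least $E^*(f)$. Fatou's lemma and (7) give the stated convergence. □
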